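# How Many Kronecker Graphs Does It Take to Quilt a Multiplicative Attribute Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun and Vishwanathan assemble a multiplicative attribute graph with $n=2^d$ nodes and balanced attributes out of about $(\ln n/\ln\ln n)^2$ stochastic Kronecker graphs. We ask how many are needed. For an initiator with entries in $(0,1)$ we show that $\lfloor\rho^2\rfloor+1$ suffice, where $\rho$ is the largest ratio of two entries in one row or column. This is the exact minimum for every nonconstant symmetric positive semidefinite initiator. The key fact is that, with high probability, $n$ random points of the cube $\{0,1\}^d$ can be matched bijectively to its $n$ vertices by flipping at most one bit of each. The same matching sandwiches the attribute graph between two Kronecker graphs whose initiators differ by a factor $1+O(1/\log n)$. Finally, for symmetric initiators off three boundary surfaces, we determine when the two models agree asymptotically as unlabeled graphs.

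## 1 Introduction

This paper compares two statistical models of graphs. A quantitative comparison is useful in at least three ways:

- A sampler for one model can be turned into a sampler for the other.
- Theorems about one model can be transferred to the other.
- One learns whether an observed network can tell the models apart.

The Kronecker Product Graph Model (KPGM) of Leskovec et al. (2010) has one node for each string of $d$ binary attributes. In the Multiplicative Attribute Graph Model (MAGM) of Kim and Leskovec (2010), the nodes draw their strings at random, so some strings repeat and others are missing. Yun and Vishwanathan (2012a) split the nodes into $B$ classes without repeats and *quilt* the graph from $B^2$ Kronecker samples. They prove that their partition is smallest possible. With balanced attributes and $n=2^d$, $B$ is the maximum load of $n$ balls in $n$ bins, so $B\sim\ln n/\ln\ln n$. Their later work (2012b) replaces the patches by accept–reject sampling. To our knowledge, the least possible number of patches has not been studied.

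Their lower bound assumes that each node is placed at its own string. Once nodes may move, we meet a relocation problem that Klasing et al. (2009) posed for general graphs. On grids it is minimax matching (Leighton and Shor, 1989). On the cube, Feng (2025) studies the average transport cost. The closest result is due to Bogdan et al. (2013), who show that local search on the cube achieves bounded load, and hence bounded displacement. Combined with quilting, this would give $O(\rho^{C})$ patches for an unspecified constant $C$. It does not provide a bijection.

In this paper we show that load one and displacement one can be achieved together. This gives the optimal number of patches for a large class of initiators. It also gives a sandwich theorem in the spirit of Kim and Vu (2004).

We then ask when quilting can be skipped altogether. This compares sampling with and without replacement, seen through a graph. Diaconis and Freedman (1980) and Han and Niles-Weed (2024) treat such questions for sequences. Janson (2010) compares random graphs whose labels are observed, whereas ours are hidden.

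### 1.1 Notation and Preliminaries

Graphs are directed and may have loops. Connectivity ignores directions. The cube is $V=\{0,1\}^d$, with addition modulo 2, unit vectors $e_i$ and Hamming distance $\operatorname{dist}$. We write $N[T]$ for the set of points within distance one of $T$, and $|A|$ for the sum of the entries of a matrix $A$. Unless stated otherwise, $n=2^d$ and $d\to\infty$. "With high probability" means with probability tending to one.

## 2 Kronecker Product and Multiplicative Attribute Graphs

Fix a $2\times2$ initiator $\Theta=(\theta_{ab})$ with entries in $(0,1)$, and put
$$P(x,y)=\prod_{k=1}^d\theta_{x_ky_k},\qquad x,y\in V .$$
The KPGM has node set $V$ and contains each edge $(x,y)$ independently with probability $P(x,y)$.

In the MAGM with balanced attributes, the nodes $1,\dots,n$ receive independent uniform *configurations* $\lambda_1,\dots,\lambda_n\in V$. Given these, each edge $(i,j)$ appears independently with probability $Q_{ij}=P(\lambda_i,\lambda_j)$.

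### 2.1 Quilts

A *patch* is a pair $(\sigma,\tau)$ of partial injections from the nodes to $V$. Given a KPGM sample, the patch proposes the edge $(i,j)$ if the sample contains $(\sigma(i),\tau(j))$.

**Definition 1.** A *$k$-quilt* for $\lambda_1,\dots,\lambda_n$ is a list of $k$ patches such that, for all $i,j$,
$$Q_{ij}\le R_{ij}:=1-\prod_{t=1}^k\bigl(1-P(\sigma_t(i),\tau_t(j))\bigr),\tag{1}$$
where $P$ is read as $0$ at an undefined argument. The *quilting number* $\kappa(\Theta)$ is the least $k$ for which a $k$-quilt exists with high probability.

Give each patch an independent KPGM sample. By injectivity, different pairs $(i,j)$ are proposed independently, with probabilities $R_{ij}$. Keeping each proposed pair with probability $Q_{ij}/R_{ij}$ therefore samples the MAGM exactly.

Conversely, (1) is necessary for any exact procedure that determines its patches from the attributes and outputs only proposed edges. The construction of Yun and Vishwanathan is a $B^2$-quilt.

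## 3 Quilting with a Matching

**Theorem 2 (One Flip Suffices).** The probability that there is no bijection $\sigma:\{1,\dots,n\}\to V$ with $\operatorname{dist}(\lambda_i,\sigma(i))\le1$ for all $i$ is
$$(2/e)^{d+o(d)}=n^{-0.4426\ldots+o(1)} .$$

*Proof.* See Appendix A.

The exponent is that of the simplest obstruction, a string with no node within distance one of it.

Let $\rho$ be the largest ratio between two entries of $\Theta$ in a common row or column. Flipping one bit of $x$ or of $y$ changes $P(x,y)$ by a factor of at most $\rho$. The bijection of Theorem 2 therefore satisfies
$$\rho^{-2}P(\sigma(i),\sigma(j))\le Q_{ij}\le\rho^{2}P(\sigma(i),\sigma(j))\quad\text{for all }i,j.\tag{2}$$
Thus a single permutation makes the two edge probability matrices comparable in every entry.

**Algorithm 1: Quilting with a matching**

1. Find $\sigma$ by bipartite matching. If none exists, use the $B^2$-quilt and stop.
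2. Draw $k=\lfloor\rho^2\rfloor+1$ independent KPGM samples and relabel each by $\sigma^{-1}$.
3. Keep each edge $(i,j)$ of their union with probability $Q_{ij}/\bigl(1-(1-P(\sigma(i),\sigma(j)))^k\bigr)$.

Step 1 is a flow problem with $O(n\log n)$ arcs and takes time $n^{1+o(1)}$ (Chen et al., 2022). Step 2 needs an exact KPGM sampler, such as that of Moreno et al. (2018).

### 3.1 Number of Patches

Let $\theta_{ab}$ be a largest entry of $\Theta$, and put
$$\rho_0=\theta_{ab}/\max(\theta_{1-a,b},\,\theta_{a,1-b}).$$

**Theorem 3 (Size Optimality of the Quilt).** Algorithm 1 is exact for large $d$, and $\kappa(\Theta)\le\lfloor\rho^2\rfloor+1$. If $\rho_0>1$, then $\kappa(\Theta)\ge\lfloor\rho_0^2\rfloor+1$. In particular,
$$\kappa(\Theta)=\lfloor\rho^2\rfloor+1$$
for every nonconstant symmetric $\Theta$ that is positive semidefinite or has equal diagonal entries.

*Proof.* See Appendix A.

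The lower bound is not always an artifact of demanding exactness. Suppose $\theta_{00}=\theta_{11}>1/2$ and $\theta_{01}=\theta_{10}<\theta_{11}$. The proof shows that, with fewer than $\rho^2$ patches, the output together with its attributes is at total variation distance $1-o(1)$ from the correct law.

### 3.2 Sandwiching

**Theorem 4 (Sandwich).** A MAGM graph $G$ with initiator $\Theta$ can be coupled with KPGM graphs $K^-$ and $K^+$, with initiators $\rho^{-2/d}\Theta$ and $\rho^{2/d}\Theta$, so that after one relabeling
$$K^-\subseteq G\subseteq K^+$$
with probability at least $1-(2/e)^{d+o(d)}$.

*Proof.* Choose $\sigma$ from the attributes as in Theorem 2, or arbitrarily if the theorem's event fails. Take independent uniform variables $U_{ij}\in[0,1]$. Put $(i,j)$ in $G$ if $U_{ij}<Q_{ij}$. Put $(\sigma(i),\sigma(j))$ in $K^\pm$ if $U_{ij}<\rho^{\pm2}P(\sigma(i),\sigma(j))$. The marginals are correct, and (2) gives the inclusions. ∎

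Consequently, if an increasing graph property holds with high probability in one model at $c\Theta$ for some $c<1$, then it holds with high probability in the other at $\Theta$. The two models therefore have the same threshold in $c$ for every monotone property. For symmetric $\Theta$ the same proof applies to the undirected models, for which Mahdian and Xu (2011) determined several such thresholds.

### 3.3 Handling Other Cases

If $n<2^d$, add dummy nodes with uniform configurations. The upper bound of Theorem 3 is unchanged. It also holds with a different initiator at each level, provided the entries stay bounded away from $1$ and $\rho$ bounds the ratios at all levels.

Positivity cannot be dropped. For diagonal $\Theta$, one patch covers at most $B$ of the $B^2$ pairs in a largest class of equal configurations, so at least $B$ patches are needed.

## 4 Doing Without the Quilt

Suppose that only the unlabeled graph is wanted and a vanishing error is acceptable. A single Kronecker graph may then suffice.

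**Theorem 5 (Equivalence Threshold).** Let $\Theta$ be symmetric and nonconstant, with largest row sum $s$. Consider the inequalities
$$s<1,\qquad(\operatorname{tr}\Theta)^2<|\Theta|,\qquad(\operatorname{tr}\Theta^2)^2<|\Theta^2|.\tag{3}$$
If all three hold, the total variation distance between the unlabeled KPGM and the unlabeled MAGM tends to $0$. If any one is strictly reversed, it tends to $1$.

*Proof.* See Appendix A.

The first condition says that all expected degrees tend to zero. The other two say that repeated configurations shift the numbers of edges and of two-edge paths by less than a standard deviation. Every connected subgraph imposes a condition of this kind, but all the others follow from (3), as shown in Appendix C.

## 5 Examples

The first two initiators below are those used in the experiments of Yun and Vishwanathan (2012a). All values follow from Theorems 3 and 5.

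| $(\theta_{00},\ \theta_{01}=\theta_{10},\ \theta_{11})$ | $\kappa(\Theta)$ | Limiting distance | Condition of (3) that fails |
|---|---|---|---|
| $(0.35,\,0.52,\,0.95)$ | $4$ | $1$ | first |
| $(0.15,\,0.70,\,0.85)$ | between $2$ and $22$ | $1$ | first |
| $(0.60,\,0.20,\,0.60)$ | $10$ | $0$ | none |
| $(0.70,\,0.10,\,0.70)$ | $50$ | $1$ | second only |
| $(0.05,\,0.85,\,0.05)$ | $290$ | $1$ | third only |

In the first two rows the other conditions may fail as well. The third and fourth rows have identical expected degrees, yet the models can be told apart in only one of them.

## 6 Conclusion

A MAGM graph with balanced attributes can be quilted from a bounded number of Kronecker graphs. We found the minimum for symmetric initiators that are positive semidefinite or have equal diagonal entries. For other initiators our two bounds may differ.

Theorem 5 leaves open the boundary of the region (3). We also do not know how many patches can be saved if the relabelings may depend on the sampled graphs.

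## A Technical Proofs

### Proof of Theorem 2

Put $D=d+1$. Let $Y_x$ be the number of nodes with configuration $x$, and let $Y(T)=\sum_{x\in T}Y_x$. Call $x$ *occupied* if $Y_x\ge1$.

**Lower bound on the failure probability.** Let $Z$ count the points $y$ with $Y(N[y])=0$. Then $\mathbb EZ=n(1-D/n)^n\sim ne^{-D}$. Two distinct closed neighborhoods share at most two points, so
$$\mathbb EZ(Z-1)\le n^2e^{-2D+2}=o(\mathbb EZ).$$
Hence $\mathbb P(Z>0)\sim ne^{-D}=(2/e)^d/e$. When $Z>0$ no bijection exists.

**Five conditions.** For the upper bound, each point spreads one unit of demand evenly over the nodes near it. We show that the resulting imbalance is too small to violate Hall's condition.

Fix $\delta\in(0,1/10)$. Below, $C$ and $c$ denote positive constants depending only on $\delta$. Let $M$ be the operator that averages a function over $N[y]$. Let $W$ be the operator that averages over $y+e_i+e_j$, with $i,j$ independent and uniform. Both are symmetric and doubly stochastic. Define functions on $V$, with products taken pointwise:
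$$z=MY,\qquad w=\frac1{\max(z,\delta)},\qquad\xi=Mw-1,\qquad r=Y\xi,\qquad\eta=Mr .$$
Put $K=22$ and $\ell=\lfloor\delta d/2\rfloor$. Let $\epsilon\le1/4$ be a small constant, chosen below in terms of $\delta$. The conditions are:

- **(G1)** Every point has at least $\delta D$ occupied neighbors.
- **(G2)** $\|z\|_\infty\le4$.
- **(G3)** For every $u\in V$ and all disjoint sets $I,J$ of $\ell$ coordinates, at least $\ell^2/2$ of the points $u+e_a+e_b$ with $a\in I$, $b\in J$ are occupied.
- **(G4)** $\|\xi\|_\infty\le\epsilon$.
- **(G5)** $\|W^K\eta\|_\infty\le d^{-3}$.

**The conditions imply a matching.** By Hall's theorem it suffices to show that $|N[T]|\ge Y(T)$ for every $T\subseteq V$. By (G1), $w=1/z$. Define
$$f(y)=\frac{Y(T\cap N[y])}{Y(N[y])},\qquad\mathcal E=\sum_yf(y)(1-f(y)).$$
Since $f=w\cdot M(Y1_T)$, we have $\sum f=\langle Mw,Y1_T\rangle=Y(T)+\langle r,1_T\rangle$. Taking $T=V$ gives $\sum r=0$, and hence $\sum W^K\eta=0$.

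The function $2f-f^2$ is at most $1$ and vanishes outside $N[T]$. Therefore
$$|N[T]|\ge\sum_y\bigl(2f(y)-f(y)^2\bigr)=Y(T)+\langle r,1_T\rangle+\mathcal E .$$
It remains to prove that $|\langle r,1_T\rangle|\le\mathcal E$.

For $y\in N[x]$ put $g(x,y)=Y_x\,|1_T(x)-f(y)|$. Summing first over $x$ and using (G2),
$$\sum_{x,y}g(x,y)=2D\sum_yz(y)f(y)(1-f(y))\le8D\,\mathcal E.\tag{4}$$
In particular, the mean of $g$ over a uniform ordered pair of neighbors is at most $16\mathcal E/n$. Moreover,
$$|f(y)-f(y')|\le g(x,y)+g(x,y')\quad\text{if $x$ is occupied and }y,y'\in N[x].\tag{5}$$

We now route around unoccupied points, as in the comparison method of Diaconis and Saloff-Coste (1993). Choose a point $y$ and coordinates $i,j,a,b$ independently and uniformly, and let $y'=y+e_i+e_j$. Walk from $y$ to $y'$ by flipping $a,b,i,j,a,b$ in that order. Each step is a uniform pair of neighbors. The points reached after one, three and five steps are
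$$y+e_a,\qquad y+e_i+e_a+e_b,\qquad y'+e_b .$$

Fix $y,i,j$. By (G1) there are disjoint $I,J$ of size $\ell$ such that the first point is occupied for all $a\in I$ and the third for all $b\in J$. By (G3), all three points are then occupied with probability at least $\ell^2/(2d^2)\ge c$. On that event, apply (5) three times. Taking expectations gives
$$\mathbb E|f(y)-f(y+e_i+e_j)|\le C\mathcal E/n.\tag{6}$$
It follows that $\|f-W^Kf\|_1\le K\|f-Wf\|_1\le C\mathcal E$.

Next, given $y$ and $i$, the point $x=y+e_a$ is occupied with probability at least $\delta$. When it is,
$$|f(y)-f(y+e_i)|\le g(x,y)+g(x,x)+|f(x)-f(x+e_a+e_i)| .$$
By (4) and (6), $\mathbb E|f(y)-f(y+e_i)|\le Cd\,\mathcal E/n$. Resampling the $d$ coordinates one at a time yields $\|f-\bar f\|_1\le Cd^2\mathcal E$, where $\bar f$ is the mean of $f$.

Finally, decompose
$$\langle r,1_T\rangle=\langle r,1_T-Mf\rangle+\langle\eta,f-W^Kf\rangle+\langle W^K\eta,f-\bar f\rangle .$$
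We bound the three terms in absolute value. The first is at most $8\epsilon\mathcal E$, by (G4) and (4). The second is at most $C\epsilon\mathcal E$, because $\|\eta\|_\infty\le\|z\|_\infty\|\xi\|_\infty\le4\epsilon$. The third is at most $C\mathcal E/d$, by (G5). For small $\epsilon$ and large $d$ their sum is at most $\mathcal E$, as required.

**The conditions are likely.** If (G1) fails at $y$, some $d-\lfloor\delta D\rfloor$ neighbors of $y$ are all unoccupied. Write $h$ for the binary entropy in nats. A union bound shows that (G1) fails with probability at most
$$\exp\bigl(-d\,(1-\ln2-\delta-h(\delta))+o(d)\bigr).\tag{7}$$

For the other conditions, take the $Y_x$ to be independent Poisson variables of mean one. Conditioning on $\sum Y_x=n$ recovers the true law and multiplies probabilities by at most $e\sqrt n$.

*(G2).* The Chernoff bound gives $\mathbb P(z(y)>4)\le e^{-(4\ln4-3)D}$. After the union bound and conditioning, the failure probability is at most $e^{-1.5d}$.

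*(G3).* The $\ell^2$ points are distinct, and each is occupied independently with probability $1-1/e>1/2$. There are at most $8^d$ choices of $(u,I,J)$. So the failure probability is $e^{-\Omega(d^2)}$.

*(G4).* Since $|w-1|\le|z-1|/\delta$,
$$|\xi(x)|\le\frac1{\delta D}\sum_{y\in N[x]}|z(y)-1|=\frac1{\delta D^2}\max_{\varsigma}\sum_uc_u(Y_u-1).$$
Here $\varsigma$ ranges over the $2^D$ sign vectors on $N[x]$, and $c_u=\sum_{y\in N[x]\cap N[u]}\varsigma_y$. We have $|c_x|\le D$ and $|c_u|\le2$ for $u\ne x$, and at most $D^2$ coefficients are nonzero.

If $|\xi(x)|>\epsilon$, one of two things happens. Either $|Y_x-1|>\epsilon\delta D/2$, which has probability $e^{-\Omega(d\log d)}$. Or, for some $\varsigma$, the sum over $u\ne x$ exceeds $\epsilon\delta D^2/2$, which has probability $2^De^{-\Omega(d^2)}$ by the Chernoff bound. So (G4) fails with probability $e^{-\Omega(d\log d)}$.

*(G5).* By translation invariance and the symmetry of $M$,
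$$\mathbb E\eta(y)=\mathbb E[z(y)w(y)]-1 .$$
This has absolute value at most $\mathbb P(z(y)<\delta)\le e^{-cd}$.

Let $\eta'$ be $\eta$ clipped to $[-1,1]$. Under (G2) and (G4), $\eta'=\eta$ everywhere. Also $|\eta|\le z/\delta$, so $\mathbb E\eta(y)^2\le C$. By Cauchy–Schwarz, $|\mathbb E\eta'(y)|\le e^{-cd}$.

The value $\eta'(u)$ depends only on $Y$ within distance three of $u$. As in Janson (2004), we split the sum into independent families. Color $V$ greedily with $D^6$ colors so that points of one color are at distance at least seven. Within a color class the values $\eta'(u)$ are independent.

The matrix $W^K$ is positive semidefinite with constant diagonal. Counting closed walks therefore gives
$$W^K(y,u)\le W^K(y,y)\le(2K/d)^K .$$
Fix $y$ and a color class. By Hoeffding's inequality, the sum of $W^K(y,u)(\eta'(u)-\mathbb E\eta'(u))$ over the class exceeds $d^{-10}$ in absolute value with probability $e^{-\Omega(d^{K-20})}=e^{-\Omega(d^2)}$. Take a union bound over $y$ and the colors. Outside an event of probability $e^{-\Omega(d^2)}$,
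$$\|W^K\eta'\|_\infty\le D^6d^{-10}+e^{-cd}\le d^{-3}.$$

Thus the total failure probability is at most (7) plus $O(e^{-1.5d})$. Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 3

**Upper bound.** Let $k=\lfloor\rho^2\rfloor+1$ and $p=P(\sigma(i),\sigma(j))$. Since $p\to0$ uniformly and $k>\rho^2$, for large $d$ we have
$$1-(1-p)^k\ge kp(1-kp)\ge\rho^2p\ge Q_{ij}$$
by (2). So $k$ copies of the patch $(\sigma,\sigma)$ form a quilt. Exactness follows from Section 2.1.

**Lower bound.** Let $k\le\rho_0^2$. Write $\mathbf a,\mathbf b$ for the constant strings with entries $a$ and $b$. For each fixed $L$, with probability bounded away from zero, there are a set $I$ of $L$ nodes with configuration $\mathbf a$ and a set $J$ of $L$ nodes with configuration $\mathbf b$. On $I\times J$ we have $Q_{ij}=\theta_{ab}^d$, whereas for all $u,v\in V$,
$$P(u,v)\le\theta_{ab}^d\,\rho_0^{-\operatorname{dist}(u+\mathbf a,\;v+\mathbf b)} .$$

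Call $(i,j)\in I\times J$ *close in patch $t$* if $\operatorname{dist}(\sigma_t(i)+\mathbf a,\tau_t(j)+\mathbf b)\le1$. The maps are injective, and distinct closed neighborhoods share at most two points. So the close pairs form a $K_{2,3}$-free bipartite graph, which has $O(L^{3/2})$ edges (Kővári, Sós and Turán, 1954).

If $L$ is large in terms of $k$, some pair is close in no patch. For that pair,
$$R_{ij}\le1-(1-\theta_{ab}^d/\rho_0^2)^k<\theta_{ab}^d .$$
The strict inequality follows from $\rho_0>1$ when $k=1$, and from $1-(1-p)^k<kp$ when $k\ge2$. This contradicts (1).

**Equality.** Let $\Theta$ be symmetric, positive semidefinite and nonconstant, say with $\theta_{11}\ge\theta_{00}$. Then $\theta_{11}>\theta_{01}$. Both $\theta_{01}/\theta_{00}$ and its reciprocal are at most $\theta_{11}/\theta_{01}$, so $\rho=\rho_0>1$. The same equality is immediate when the diagonal entries are equal.

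**The remark after the theorem.** In that setting, with high probability $\Omega(n)$ strings are each shared by $L$ nodes. The argument above gives one pair of nodes for each such string, with $Q_{ij}=\theta_{11}^d$ and $R_{ij}\le(k/\rho^2)\theta_{11}^d$. Since $n\theta_{11}^d\to\infty$, Chebyshev's inequality shows that these pairs carry more MAGM edges than proposals, with high probability. ∎

### Proof of Theorem 5

Write $\alpha=\theta_{11}$, $\beta=\theta_{01}$ and $\gamma=\theta_{00}$. We may assume $\alpha\ge\gamma$, so $s=\alpha+\beta$. Let $p_{ij}$ denote the edge probabilities in either model, given the attributes.

For a connected multigraph $F$, with loops allowed, define
$$t(F)=\sum_{\phi:V(F)\to\{0,1\}}\ \prod_{uv\in F}\theta_{\phi(u)\phi(v)},\qquad N(F)=\mathbb E\sum_{\phi\text{ injective}}\ \prod_{uv\in F}p_{\phi(u)\phi(v)} .$$
The second sum runs over maps from $V(F)$ to the nodes. For a digraph $F$, $N(F)$ is the expected number of labeled copies. Let $F/uv$ be obtained by identifying two distinct vertices and keeping all edges.

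Since $t(F)^d$ is the sum of $\prod P$ over all maps $V(F)\to V$,
$$\begin{aligned}\text{MAGM:}&\quad0\le t(F)^d-N(F)=O(t(F)^d/n),\\ \text{KPGM:}&\quad\max_{u\ne v}t(F/uv)^d\le t(F)^d-N(F)\le\sum_{u\ne v}t(F/uv)^d .\end{aligned}\tag{8}$$

Suppose $F'\subseteq F$ is connected and has $j$ fewer edges. Adding these edges one at a time, keeping the graph connected, gives
$$t(F)\le s^j\,t(F').\tag{9}$$
In particular, $t(F)\le2$ when $s\le1$.

**Equivalence under (3).** Put $\varepsilon=s^d$. By (9), there is a constant $h_0$ such that, with high probability, neither graph has a component on more than $h_0$ nodes. Let $H$ range over the isomorphism types of connected digraphs with at most $h_0$ vertices and at least one edge. Let $X_H$ count the components of type $H$. It suffices to compare the laws of $X=(X_H)$ in the two models.

Put $m_H=t(H)^d\le n$. For injective $\phi$ let $\omega_\phi=\prod_{e\in H}p_{\phi(e)}/(1-p_{\phi(e)})$, and define
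$$\Lambda_H=\frac1{\operatorname{aut}H}\sum_\phi\omega_\phi\,1\{\text{no edge meets the image of }\phi\}.$$
Deleting the edges of a component shows that, for every function $\psi$,
$$\mathbb E[X_H\psi(X)]=\mathbb E[\Lambda_H\psi(X+e_H)].\tag{10}$$
In particular, $\mathbb E\Lambda_H=\mathbb EX_H$.

*Means.* A copy of $H$ is a component exactly when no further edge meets it. Apply the Bonferroni inequalities to these further edges, truncating at order $J$. This expresses $\mathbb EX_H$ as a finite linear combination of terms $N(F)$, where each $F\supseteq H$ is a connected digraph. The coefficients are the same in both models. By (9) the truncation error is $O(\varepsilon^Jm_H)$, which is $o(\sqrt{m_H})$ for a large constant $J$.

Lemma 7 in Appendix C gives $t(F/uv)^2<t(F)$. Hence, by (8), the two values of each $N(F)$ differ by $o(t(F)^{d/2})=o(\sqrt{m_H})$. So the two means of $X_H$ differ by $o(\sqrt{m_H})$.

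Let $a_H$ be the mean in the MAGM. Truncating at $J=1$ shows that $a_H\sim m_H/\operatorname{aut}H$.

*Variances.* Generate the edges from independent uniform variables, and apply the Efron–Stein inequality (Appendix B) to these variables and the configurations. Let $S_i$ be the sum of $\omega_\phi$ over the maps whose image contains $i$.

Deleting an edge $(i,j)$ changes $\Lambda_H$ by at most $S_i+S_j$. Deleting a node $i$ changes it by at most $S_i+\sum_{j\sim i}S_j$, where the sum is over the neighbors of $i$. Therefore
$$\operatorname{Var}\Lambda_H\le\mathbb E\sum_{i,j}p_{ij}(S_i+S_j)^2+\mathbb E\sum_i\Bigl(S_i+\sum_{j\sim i}S_j\Bigr)^2 .$$
Use $\omega_\phi\le2\prod_e p_{\phi(e)}$, expand the squares, and group the terms by which nodes coincide. This bounds the right side by finitely many terms $O(N(F))$. Each $F$ is a connected multigraph containing $H$ and at least one more edge. By (9), $\operatorname{Var}\Lambda_H=O(\varepsilon m_H)$.

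In both models we conclude that
$$\mathbb E\bigl(\sqrt{\Lambda_H}-\sqrt{a_H}\bigr)^2\le\mathbb E(\Lambda_H-a_H)^2/a_H\to0 .$$
By (10) and Lemma 6, both laws of $X$ are within $o(1)$ of the same product of Poisson laws.

**Separation when $s\le1$.** Suppose $(\operatorname{tr}\Theta^\ell)^2>|\Theta^\ell|$ for $\ell=1$ or $\ell=2$. Then $\operatorname{tr}\Theta^\ell>1$. Count the labeled copies of the directed path $F$ with $\ell$ edges and ends $u,v$. Here $t(F)=|\Theta^\ell|$ and $t(F/uv)=\operatorname{tr}\Theta^\ell$.

By (8), the two means differ by at least $(\operatorname{tr}\Theta^\ell)^d-O(1)$. Vertex-disjoint copies are independent, so by (9) both variances are $O(|\Theta^\ell|^d)$. Chebyshev's inequality separates the models.

**Separation when $s>1$ and $\alpha>\gamma$.** Put $\Delta=s^d$ and $q=(\beta+\gamma)/s<1$. Consider a node whose configuration has $j$ zeros. In either model, its out-degree given that configuration is a sum of independent indicators with mean $\Delta q^j+O(1)$.

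Since $\Delta\gg\log n$, with high probability the nodes of out-degree above $\Delta q^{3/2}$ are exactly those with $j\le1$. The KPGM has exactly $d+1$ such nodes. In the MAGM their number is $\operatorname{Bin}(n,(d+1)/n)$, which equals $d+1$ with probability $O(d^{-1/2})$.

**Separation when $s>1$ and $\alpha=\gamma$.** Here $\alpha\ne\beta$, so $\chi=2\sqrt{\alpha\beta}/s<1$. With high probability the MAGM has $n/10$ disjoint pairs of nodes with equal configurations. Fix such an attribute vector $\lambda$, any bijection $\sigma$ from the nodes to $V$, and one such pair $i,i'$. Rows $i$ and $i'$ of $Q$ are equal, so
$$\sum_{k\in\{i,i'\}}\sum_j\Bigl(\sqrt{Q_{kj}}-\sqrt{P(\sigma(k),\sigma(j))}\Bigr)^2\ge\frac12\sum_{v\in V}\Bigl(\sqrt{P(\sigma(i),v)}-\sqrt{P(\sigma(i'),v)}\Bigr)^2 .$$
The right side equals $\Delta\bigl(1-\chi^{\operatorname{dist}(\sigma(i),\sigma(i'))}\bigr)\ge\Delta(1-\chi)$.

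The Hellinger affinity of two Bernoulli laws with parameters $p,p'$ is at most $\exp(-\frac12(\sqrt p-\sqrt{p'})^2)$. Hence the MAGM given $\lambda$ and the KPGM relabeled by $\sigma$ have affinity at most $e^{-\Omega(n\Delta)}$. The affinity bounds the overlap $1-d_{\rm TV}$.

Summing over $\lambda$ and $\sigma$, the MAGM and the uniformly relabeled KPGM have overlap at most
$$o(1)+n^n\,n!\,e^{-\Omega(n\Delta)}=o(1).$$
Both laws are exchangeable, so their distance equals that of the unlabeled graphs. ∎

## B Poisson Approximation

We use two standard inequalities.

- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z^{(i)}$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$.
- *Poisson Poincaré inequality* (Klaassen, 1985, with tensorization). If $\pi$ is a product of Poisson laws with means $a_H$, then $\operatorname{Var}_\pi g\le\sum_Ha_H\,\mathbb E_\pi\bigl(g(x+e_H)-g(x)\bigr)^2$.

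The next lemma is a Hellinger form of the Fisher information bounds of Kontoyiannis et al. (2005).

**Lemma 6.** Let $X$ be a bounded vector of nonnegative integers satisfying (10), with $\Lambda_H\ge0$. For any means $a_H>0$,
$$d_{\rm TV}(X,\pi)^2\le\sum_H\mathbb E\bigl(\sqrt{\Lambda_H}-\sqrt{a_H}\bigr)^2 .$$

*Proof.* Let $\nu$ be the law of $X$, and put $g=\sqrt{\nu/\pi}$. By Le Cam's inequality,
$$d_{\rm TV}(\nu,\pi)^2\le1-\Bigl(\sum_x\sqrt{\nu(x)\pi(x)}\Bigr)^2=\operatorname{Var}_\pi g .$$
By (10),
$$a_H\,\pi(x)\,g(x+e_H)^2=(x_H+1)\,\nu(x+e_H)=\mathbb E[\Lambda_H1_{X=x}].$$
So the $H$th term of the Poincaré bound equals
$$\sum_x\Bigl(\|\sqrt{\Lambda_H}\,1_{X=x}\|_2-\|\sqrt{a_H}\,1_{X=x}\|_2\Bigr)^2 .$$
The triangle inequality in $L^2$ finishes the proof. ∎

## C Edges and Two-Edge Paths Suffice

**Lemma 7.** Assume (3). Let $F$ be a connected multigraph with at most two edges between any two distinct vertices, and let $u\ne v$. Then $t(F/uv)^2<t(F)$.

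*Proof.* Put $F^*=F/uv$ and $\zeta=t(F^*)$. Since $\zeta<t(F)$, the claim holds whenever $\zeta\le1$.

*Step 1: paths.* We show that every power $A=\Theta^\ell$ satisfies $(\operatorname{tr}A)^2<|A|$. Let $\mu_1$ and $\mu_2$ be the eigenvalues of $\Theta$, with $|\mu_2|\le\mu_1<1$. Then $|A|=k_1\mu_1^\ell+k_2\mu_2^\ell$ with $k_1+k_2=2$. Since the Perron vector is positive, $k_1\ge1\ge k_2\ge0$.

If $\mu_2^\ell\le0$, then $\operatorname{tr}A<1$ and the claim follows. Otherwise put $x=(\mu_2/\mu_1)^\ell$. The claim reads
$$\mu_1^\ell\,\frac{(1+x)^2}{k_1+k_2x}<1 .$$
The fraction increases with $x$. So the worst case is $\ell=1$ if $\mu_2>0$, and $\ell=2$ if $\mu_2<0$. Both are covered by (3).

Let $A$ have diagonal entries $c_0,c_1$ and off-diagonal entry $b$. Its row sums are below $1$, so $|A|\le2-|c_0-c_1|$. Hence $\operatorname{tr}A<\sqrt2$, and
$$c_0^2+c_1^2=\tfrac12\bigl((\operatorname{tr}A)^2+(c_0-c_1)^2\bigr)<1.\tag{11}$$

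*Step 2: dumbbells.* Suppose $F^*$ contains two cycles joined by a path of length $j\ge0$. By (9), $\zeta\le c^\top\Theta^jc'$, where $c$ and $c'$ are the diagonals of powers of $\Theta$. This is less than $1$ by (11).

*Step 3: theta graphs.* Suppose $F^*$ contains three internally disjoint paths with the same two ends, of lengths $\ell_1,\ell_2,\ell_3$. By (9),
$$\zeta\le\sum_{x,y\in\{0,1\}}\ \prod_{i=1}^3(\Theta^{\ell_i})_{xy}.$$

First let $\beta\le3/4$. Multiplying a power by $\Theta$ sends its off-diagonal entry $b$ to at most $(1-b)\beta+b(1-\beta)$. By induction, $b\le3/4$ for every power. If $b\le1/2$, then (11) gives
$$c_0^3+c_1^3+2b^3\le1-b+2b^3\le1 .$$
If $1/2\le b\le3/4$, the same sum is at most $2((1-b)^3+b^3)<1$. Hölder's inequality now gives $\zeta\le1$.

Next let $\beta>3/4$, so that $\beta$ is the largest entry. Put $T=\operatorname{tr}\Theta^2$. Then $2\beta^2\le T<\sqrt2$, so $\nu=1-2\beta$ satisfies $-0.682<\nu<0$. Raising both diagonal entries to $1-\beta$ gives
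$$\zeta\le\tfrac12\bigl(1+\nu^{\ell_1+\ell_2}+\nu^{\ell_1+\ell_3}+\nu^{\ell_2+\ell_3}\bigr).$$
Unless all three lengths equal one, this is at most $\frac12(1+\nu^2+2\nu^4)<1$. A quadruple edge is also harmless, since it gives $\zeta\le\sum\theta_{xy}^4\le\beta^2T\le T^2/2<1$.

*Step 4: the remaining cases.* If $F$ is not a tree, then $F^*$ has two independent cycles, so it contains a dumbbell or a theta graph. Any further cycle added to a triple edge creates a dumbbell, a quadruple edge, or a theta graph with a path of length at least two. Only two cases remain, and in each $F$ is a *core* with pendant trees attached:

(a) The core is a path from $u$ to $v$.

(b) $\beta>3/4$, and the core consists of a double edge $uw$ and a single edge $wv$, up to exchanging $u$ and $v$.

Step 1 proves the claim for core (a). For core (b), we have $\zeta=\sum\theta_{xy}^3\le\beta T$ and
$$t(F)-\zeta\ge\beta^2(\alpha+\gamma)>\beta(T^2-T)/2 .$$
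The last step uses $T^2<|\Theta^2|=T+2\beta(\alpha+\gamma)$. Also $(2\beta-1)T<0.682\sqrt2<1$. So if $\zeta>1$, then
$$\zeta^2-\zeta\le\beta T(\beta T-1)\le\beta T(T-1)/2<t(F)-\zeta .$$
This proves the claim for core (b).

Finally, summing out the pendant trees gives each core vertex a weight in $(0,1]^2$, indexed by its label. The quantity $\zeta^2-t(F)$ is convex in each of these weights separately. It is therefore at most a convex combination of its values at weights in $\{0,1\}^2$, and the all-ones choice has a positive coefficient.

At the all-ones choice the value is negative, by the core case. At any other choice, some vertex has its label fixed or has weight zero. Then $\zeta\le1$ and $\zeta\le t(F)$, so the value is at most zero. Hence $\zeta^2<t(F)$. ∎
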